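# The Price of Heterogeneity in Credal Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credal two-sample tests (Chau et al., 2024) compare convex hulls of distributions that are known only through samples. We determine how small a discrepancy any such test can detect. Suppose that the closest distributions being compared differ by a function of Sobolev smoothness $s$ on $\mathbb R^d$, while sources within a hull differ by functions of smoothness $t<s$. With $n$ observations per source, the minimax $L^2$ separation for specification, inclusion, equality and plausibility is $n^{-2s/(4s+d)}$ if $s>d/4$, $n^{-1/4}(\log n)^{1/8}$ if $s=d/4$, and $n^{-(s+t)/(4t+d)}$ if $s<d/4$. Thus one additional source can make the classical two-sample rate unattainable. We also find the sharp rates for unequal sample sizes, where the four hypotheses split into two groups. Finally, we show that the shape of the kernel changes the rate of the existing specification test. With a Gaussian kernel it is polynomially suboptimal for every $s>t$, even after tuning the bandwidth.

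## 1 Introduction

A two-sample test can detect a simple difference between complicated distributions. If two bounded densities on $\mathbb R^d$ differ by a function of Sobolev smoothness $s$, a kernel test detects an $L^2$ distance of order $n^{-2s/(4s+d)}$, which is optimal. The densities themselves may be arbitrarily rough. Gaussian and Laplace kernels both achieve this rate once the bandwidth is tuned (Schrab et al., 2023).

Now suppose that one population is represented by several sources, such as several laboratories, with unknown mixing proportions. Chau et al. (2024) model this by a *credal set*, the convex hull of the sources. They develop kernel tests, called CMMD, and study their asymptotic level and their consistency against fixed alternatives. They leave kernel selection open, pointing to the heterogeneity within a credal set as the obstacle.

Can credal tests be improved until they match the classical guarantee? In general they cannot. Consider a target and two sources. The first source differs from the target by a small smooth bump, and the second by a larger, rapidly oscillating perturbation. The first can be the closest point of the credal set, so that the discrepancy is smooth. Yet the data may be unable to distinguish the second from the target, and then no valid test can reject reliably.

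**Our contributions.** We determine the cost of this obstruction up to constant factors.

1. We find the minimax separation for all four credal hypotheses and all pairs of sample sizes (Theorem 4). It has an elbow at $s=d/4$, with an exact logarithmic factor at the elbow.
2. Below the elbow, extra observations from the reference sources improve the rate for specification and inclusion, through the product of the two sample sizes. They do not improve it for equality or plausibility.
3. We find the detection rate of the CMMD specification test as a function of the spectral decay of its kernel (Theorem 5). For rough sources, the Gaussian kernel reaches only the exponent of density *estimation*. Our optimal tests use truncated Sobolev kernels.

Section 2 sets up the problem and Section 3 states the results. Section 4 covers related work, Section 5 gives examples, and Section 6 discusses scope. Algorithms are in Appendix A and all proofs are in Appendix B.

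## 2 Preliminaries

We observe $n$ points from each of $\ell$ distributions on $\mathbb R^d$ and $m$ points from each of $r$ further distributions, all independently. Their convex hulls are $\mathcal C_X$ and $\mathcal C_Y$. When densities exist, we call them $p_1,\dots,p_\ell$ and $q_1,\dots,q_r$. The probability simplices are $\Delta_\ell$ and $\Delta_r$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$, and set
$$\mathcal Fg(\omega)=\int g(x)e^{-2\pi i\omega^\top x}dx,\qquad \|g\|_{H^\gamma}^2=\int(1+|\omega|^2)^\gamma|\mathcal Fg(\omega)|^2d\omega .$$

Fix $0\le t<s$, radii $R,M>0$, and error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. Constants, including those in $\asymp$, may depend on these and on $d,\ell,r$. In Theorem 5 they may also depend on the kernel shape and the number of bootstrap draws. Sample sizes are assumed to exceed such a constant.

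### 2.1 Credal Hypotheses and Their Gaps

Each null hypothesis of Chau et al. says that certain *difference sets* all contain zero.

| Hypothesis | Null | Difference sets |
|---|---|---|
| Specification, $\in$ (with $\ell=1$) | $p_1\in\mathcal C_Y$ | $p_1-\mathcal C_Y$ |
| Inclusion, $\subseteq$ | $\mathcal C_X\subseteq\mathcal C_Y$ | all $p_i-\mathcal C_Y$ |
| Equality, $=$ | $\mathcal C_X=\mathcal C_Y$ | all $p_i-\mathcal C_Y$ and $\mathcal C_X-q_j$ |
| Plausibility, $\cap$ | $\mathcal C_X\cap\mathcal C_Y\ne\emptyset$ | $\mathcal C_X-\mathcal C_Y$ |

The *gap* of a difference set $\mathcal D$ is its element $w$ of least $L^2$ norm. By convexity, $w\in\mathcal D$ is the gap if and only if
$$\langle v,w\rangle\ge\|w\|^2\quad\text{for all }v\in\mathcal D.\tag{1}$$
The largest gap norm is the corresponding credal discrepancy ($\operatorname{Inc}$, $\operatorname{Eq}$ or $\operatorname{Int}$) for the $L^2$ distance.

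### 2.2 Minimax Separation

**Assumption 1.** All sources have densities bounded by $M$. Within each credal set, $\|p_i-p_{i'}\|_{H^t}\le R$ and $\|q_j-q_{j'}\|_{H^t}\le R$.

For $t=0$ and $R^2\ge2M$, this asks only for bounded densities.

**Definition 1.** For $\bullet\in\{\in,\subseteq,=,\cap\}$, let $\mathcal A_\bullet(\epsilon)$ be the set of configurations that satisfy Assumption 1 and have a gap $w$ with
$$\|w\|\ge\epsilon,\qquad\|w\|_{H^s}\le R.$$
The *minimax separation* $\epsilon^*_\bullet(n,m)$ is the infimum of those $\epsilon$ for which some test has level $\alpha$ under every null configuration and power at least $1-\beta$ throughout $\mathcal A_\bullet(\epsilon)$.

When $\ell=r=1$, this is the usual class of bounded densities with a smooth difference. We denote the classical rate by
$$\rho_0(n)=n^{-2s/(4s+d)}.$$

## 3 Limits of Credal Two-sample Tests

### 3.1 Fundamental Concepts

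Every difference set has the form $\mathcal C_X-\mathcal C_Y$ for suitable sublists of sources, so we describe a test of $0\in\mathcal C_X-\mathcal C_Y$. Enumerate all sources by $a=1,\dots,\ell+r$, with densities $f_a$, and keep the same number $n\ge2$ of observations $Z_i^{(a)}$ from each. For $\mathbf c=(\boldsymbol\lambda,-\boldsymbol\eta)$ with $\boldsymbol\lambda\in\Delta_\ell$ and $\boldsymbol\eta\in\Delta_r$, put $v_{\mathbf c}=\sum_ac_af_a$.

**Kernels.** A bounded symmetric kernel $k$ is *admissible* if its integral operator $\mathsf K$ on $L^2$ satisfies $0\preceq\mathsf K\preceq I$. Put
$$\|v\|_k^2=\langle v,\mathsf Kv\rangle,\qquad L(\mathbf c)=\|v_{\mathbf c}\|_k^2,\qquad \tau^2=\max_{a,b}\mathbb E\,k(Z_1^{(a)},Z_2^{(b)})^2.$$
Here $L$ is the kernel credal discrepancy of Chau et al. Note that $\|\mathsf Kv\|\le\|v\|_k\le\|v\|$. A bounded symmetric kernel $k(x-y)$ is admissible if $0\le\mathcal Fk\le1$, and under Assumption 1 it has $\tau^2\le M\|k\|^2$.

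**The test.** Define
$$\hat L(\mathbf c)=\frac1{n(n-1)}\sum_{i\ne j}\sum_{a,b}c_ac_b\,k(Z_i^{(a)},Z_j^{(b)}),\qquad 
\hat\tau^2=\max_{a,b}\frac1{n(n-1)}\sum_{i\ne j}k(Z_i^{(a)},Z_j^{(b)})^2,$$
and reject when
$$\min_{\mathbf c}\hat L(\mathbf c)>\frac{8\hat\tau}{n\sqrt\alpha}.\tag{2}$$

**Proposition 2.** *Let $k$ be admissible. Test (2) has level $\alpha$ for arbitrary source distributions. Under Assumption 1, its power is at least $1-\beta/2$ whenever $\min_{\mathbf c}L(\mathbf c)\ge C_*(1+\tau)/n$, for a constant $C_*$.*

**From the gap to the kernel discrepancy.** Power requires the kernel to see every element of $\mathcal D$, although only the gap is smooth. A polynomial spectral tail ensures this.

**Proposition 3.** *Let $\nu\ge s$, $\Lambda\ge1$ and $F=\Lambda^{1-(s-t)/(2\nu)}$. Suppose that $0\le\mathcal Fk\le1$ and, for some $c_1>0$,*
$$\mathcal Fk(\omega)\ge c_1\min\{1,(F/|\omega|)^{2\nu}\}\quad\text{for }|\omega|\le\Lambda.$$
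*Under Assumption 1, if the gap of $\mathcal D$ satisfies $\|w\|_{H^s}\le R$ and $\|w\|^2\ge6R^2\Lambda^{-s-t}$, then $\|v\|_k^2\ge c_1\|w\|^2/8$ for all $v\in\mathcal D$.*

### 3.2 Minimax Rates for the Four Hypotheses

Define
$$\rho(N)=\begin{cases}N^{-2s/(4s+d)},&s>d/4,\\ N^{-1/4}(\log N)^{1/8},&s=d/4,\\ N^{-(s+t)/(4t+d)},&s<d/4.\end{cases}$$

**Theorem 4.** *Let $r\ge2$, and for equality and plausibility let also $\ell\ge2$. With $n_*=\min(n,m)$,*
$$\epsilon^*_\in(n,m)\asymp\epsilon^*_\subseteq(n,m)\asymp\rho_0(n_*)+\rho(\sqrt{n_*m}),\qquad 
\epsilon^*_=(n,m)\asymp\epsilon^*_\cap(n,m)\asymp\rho(n_*).$$
*The lower bounds also hold for tests whose level is controlled only under Assumption 1.*

For $m=n$, all four separations are of order $\rho(n)$. Since
$$\frac{2s}{4s+d}-\frac{s+t}{4t+d}=\frac{(s-t)(d-4s)}{(4s+d)(4t+d)},$$
the loss relative to classical testing is polynomial exactly when $s<d/4$.

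The reason lies in (1). A difference set with a smooth gap $w$ may contain a rough element $v$, subject only to $\langle v,w\rangle\ge\|w\|^2$. An oscillation $v$ of frequency $\Lambda$ can have size $\Lambda^{-t}$, and $w$ can have a component of size $\Lambda^{-s}$ along it. This allows $\|w\|^2\asymp\Lambda^{-s-t}$. With random signs, $v$ becomes undetectable at $\Lambda\asymp n^{2/(4t+d)}$. At $s=d/4$, logarithmically many frequencies contribute equally, and the construction uses all of them.

When $m\gg n$, the reference samples partly reveal the directions in which the sources differ. Algorithm 2 builds these directions into its kernel, which gives the dependence on $\sqrt{nm}$.

### 3.3 Kernel Choice in CMMD

The CMMD specification test (Chau et al., 2024, Algorithm 1) splits each sample into parts of sizes $n_e$ and $n_t$, with $n_t/n_e\to0$. On the first part, it chooses weights by minimising the plug-in estimate $L_{n_e}$ of $L$. From the second, it draws $n_t$ i.i.d. points from the target and from the fitted mixture. It then runs a maximum mean discrepancy (MMD) test, which its authors implement with $B$ wild bootstrap draws.

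Let $K\not\equiv0$ be real, even and continuous, with $0\le\mathcal FK\le1$. Put $k_\sigma=\sigma^{-d}K(\cdot/\sigma)$; the normalisation does not affect the test. Define
$$\kappa(\nu)=2+\frac d{s+t}\Big(1-\frac{s-t}{2\nu}\Big).$$

**Theorem 5.** *Consider CMMD with $r=2$, kernel $k_\sigma$, a fixed $B\ge1/\alpha$, $n_t\to\infty$ and $n_t/n_e\to0$. Suppose that $\mathcal FK(\omega)\le C(1+|\omega|)^{-2\nu}$, where $\nu\ge s$ and $\nu>d/2$.*

*(a) Let $\epsilon=o(n_t^{-1/\kappa(\nu)})$. For every deterministic sequence of bandwidths $\sigma\le1$ with $n_t^2\sigma^d\to\infty$,*
$$\limsup\ \inf_{\mathcal A_\in(\epsilon)}\mathbb P(\text{CMMD rejects})\le\alpha.$$
*If the weights minimise $\hat L$ or $L$ instead of $L_{n_e}$, one sequence of alternatives works for all these bandwidth sequences.*

*(b) If $\mathcal FK(\omega)\asymp(1+|\omega|)^{-2\nu}$, as for a Matérn kernel, then one such bandwidth sequence gives power at least $1-\beta$ on $\mathcal A_\in(Cn_t^{-1/\kappa(\nu)})$. For the Gaussian kernel, the same holds with $\kappa(\infty)=2+d/(s+t)$.*

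The condition $n_t^2\sigma^d\to\infty$ says that the expected number of pairs of observations within one bandwidth of each other diverges.

The function $\kappa$ is strictly increasing, and for $s\ne d/4$ we have
$$\rho(n)=n^{-1/\kappa(\max\{s,\,d/4\})}.$$
So for $s>d/2$, the Matérn kernel with $\nu=s$ reaches $\rho(n_t)$, and every smoother Matérn kernel loses a power of $n_t$. The Gaussian kernel satisfies (a) for every large $\nu$. Its best rate is therefore
$$n_t^{-(s+t)/(2s+2t+d)+o(1)},$$
which is polynomially suboptimal for all $s>t$. For $t=0$, the exponent is $s/(2s+d)$, that of estimating an $s$-smooth density.

## 4 Related Work

The rate $\rho_0$ and lower bounds based on random signs go back to Ingster (1987). Arias-Castro et al. (2018) treat two samples in arbitrary dimension. Li and Yuan (2024) prove optimality of tuned Gaussian kernels. Schrab et al. (2023) do so for a broad family of kernels, assuming smoothness only of the difference. The suboptimality of MMD with a fixed kernel (Balasubramanian et al., 2021) is thus cured by rescaling, whereas the loss in Theorem 5 is not.

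The closest work on mixtures is that of Aliakbarpour et al. (2019). On a finite alphabet, they test membership in the hull of two sampled distributions at the same cost as ordinary closeness testing. They too minimise an unbiased quadratic statistic over the weights. Theorem 4 shows that this equivalence fails for smooth gaps. Blanchard et al. (2018) study *known* convex null hypotheses in a Gaussian model.

Two other lines of work explain features of our rates. For $s<d/4$, the exponent of $\rho^2$ appears in two-sample testing under adversarial losses (Tang and Yang, 2023). The link is that (1) implies $\|v\|_{H^{-s}}\ge\|w\|^2/R$. A trade-off through the product of sample sizes appears in likelihood-free testing (Gerber and Polyanskiy, 2024), where the target is promised to be one of two sources. That result motivated our treatment of unequal sample sizes.

We are not aware of earlier work that identifies a cost of heterogeneity in the rate of credal testing, or an effect of kernel shape on that rate.

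## 5 Examples

Take bounded sources with no smoothness ($t=0$) and $m=n$. The table gives the sample size needed to detect a gap of norm $\epsilon$. Its last column counts only the testing part of the sample and holds up to a factor $\epsilon^{o(1)}$.

| $d$ | $s$ | Classical two-sample test | Best credal test | Tuned Gaussian CMMD |
|---|---|---|---|---|
| 1 | 1 | $\epsilon^{-2.5}$ | $\epsilon^{-2.5}$ | $\epsilon^{-3}$ |
| 10 | 5 | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-4}$ |
| 10 | 2 | $\epsilon^{-4.5}$ | $\epsilon^{-5}$ | $\epsilon^{-7}$ |
| 10 | 1 | $\epsilon^{-7}$ | $\epsilon^{-10}$ | $\epsilon^{-12}$ |

Below the elbow, the exponent rises from $2+d/(2s)$ to $d/s$, so it nearly doubles when $d/s$ is large. In this regime, specification and inclusion recover the classical rate exactly when $m$ is at least of order $n^{(3d-4s)/(d+4s)}$. In the last row, this is $n^{13/7}$ observations per source.

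## 6 Discussion

Definition 1 asks for smoothness of the difference between the *closest* pair. For $t=0$, this cannot be weakened to smoothness for *some* pair. In the notation of Appendix B.3, take target $f$ and sources $f-\delta u$ and $f-\delta g_J$. The target differs smoothly from the first source and lies at distance $\delta/\sqrt2$ from the hull. For any fixed sample sizes, Lemma 7 shows that as $J\to\infty$ this becomes indistinguishable from the null in which the second source is $f$. No test then has worst-case power above its level.

Our lower bounds concern uniform power, so they are compatible with consistency against each fixed alternative. For practice, they suggest tuning the spectral decay of the kernel as well as its bandwidth.

**Future work.** The optimal kernels depend on $s$ and $t$, and we have not determined the exact cost of adapting to them. We have also kept the number of sources fixed, both in the constants and in the possibly nonconvex minimisation in (2).

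## Appendix A: Algorithms

Define the kernel $k^\star_N$ by
$$\mathcal Fk^\star_N(\omega)=\min\{1,(F/|\omega|)^{2s}\}\,\mathbf 1\{|\omega|\le\Lambda\},\qquad F=\rho(N)^{-1/s},\quad\Lambda=\rho(N)^{-2/(s+t)}.$$

**Algorithm 1** (any difference set).

1. Keep $n_*$ observations from each source.
2. Apply (2) with kernel $k^\star_{n_*}$.

**Algorithm 2** (difference set $p-\mathcal C_Y$, with $m\ge n$).

1. Put $N=\sqrt{nm}$. For each $b\le r$, let $\hat\mu_b$ be the average of $k^\star_N(\cdot-Y)$ over the first $\lceil m/2\rceil$ observations $Y$ of source $b$.
2. Let $\Pi$ be the $L^2$ projection onto $\operatorname{span}(\hat\mu_1,\dots,\hat\mu_r)$. Let $\Pi_0$ be the projection onto frequencies $|\omega|\le F_0:=n^{2/(4s+d)}$.
3. Apply (2) to $\lfloor n/2\rfloor$ unused observations per source, with the kernel of the operator $\frac12(F_0^{-d/2}\Pi_0+\Pi)$.

For inclusion and equality, test each difference set and apply a Bonferroni correction, as Chau et al. do.

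## Appendix B: Proofs

### B.1 Proof for Proposition 2

**Lemma 6.** *If $k$ is admissible and the densities are bounded by $M$, there is a random variable $W\ge0$ with $\mathbb EW\le C(1+\tau)/n$ such that*
$$|\hat L(\mathbf c)-L(\mathbf c)|\le L(\mathbf c)/2+W\quad\text{for all }\mathbf c.$$

*Proof.* Let $\mathbb G_ag=n^{-1}\sum_ig(Z_i^{(a)})-\int gf_a$. The Hoeffding decomposition gives
$$\hat L(\mathbf c)-L(\mathbf c)=2\sum_ac_a\mathbb G_a(\mathsf Kv_{\mathbf c})+\sum_{a,b}c_ac_bD_{ab},$$
where the degenerate terms satisfy $\mathbb ED_{ab}^2\le2\tau^2/(n(n-1))$.

Let $(e_l)$ be an orthonormal basis of the span of the $\mathsf Kf_a$, and put $G^2=\sum_{a,l}(\mathbb G_ae_l)^2$. Then
$$|\mathbb G_a(\mathsf Kv_{\mathbf c})|\le G\|v_{\mathbf c}\|_k,\qquad\mathbb EG^2\le(\ell+r)^2M/n.\tag{3}$$
Since $\|\mathbf c\|_1=2$, the linear term is at most $4G\sqrt{L(\mathbf c)}\le L(\mathbf c)/2+8G^2$ in absolute value. Take $W=8G^2+4\max_{a,b}|D_{ab}|$. ∎

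**Power.** We have $\min\hat L\ge\frac12\min L-W$ and $\mathbb E\hat\tau\le(\ell+r)\tau$. Markov's inequality gives the claim.

**Level.** Let $\mathbf c_0=(\boldsymbol\lambda,-\boldsymbol\eta)$ make the two mixtures equal. For each $i$, independently draw a source from $\boldsymbol\lambda$ and a source from $\boldsymbol\eta$, and call their $i$-th observations $X_i$ and $Y_i$. These $2n$ variables are i.i.d. Put
$$h_{ij}=k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(X_j,Y_i),\tag{4}$$
and let $S=\sum_{i\ne j}h_{ij}$ and $V=\sum_{i\ne j}h_{ij}^2$.

Swapping $X_i$ and $Y_i$ preserves the joint law and changes the sign of every $h_{ij}$ with $j\neq i$. Averaging over independent swaps gives $\mathbb E[S^2/V]\le2$, with $0/0=0$.

Let $\mathcal E=\mathbb E[S^2/V\mid\text{data}]$. We have
$$\mathbb E[S\mid\text{data}]=n(n-1)\hat L(\mathbf c_0),\qquad\mathbb E[V\mid\text{data}]\le16n(n-1)\hat\tau^2.$$
Conditional Cauchy–Schwarz yields $n(n-1)\hat L(\mathbf c_0)^2\le16\hat\tau^2\mathcal E$. Rejection therefore implies $\mathcal E>2/\alpha$, which has probability at most $\alpha$. ∎

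### B.2 Proof for Proposition 3

Let $v\in\mathcal D$. Assumption 1 gives $\|v-w\|_{H^t}\le2R$, so $\|v\|_{H^t}\le3R$. Frequencies above $\Lambda$ thus contribute at most $3R^2\Lambda^{-s-t}\le\|w\|^2/2$ to $\langle v,w\rangle$. By (1) and Cauchy–Schwarz,
$$\frac{\|w\|^4}4\le\|v\|_k^2\int_{|\omega|\le\Lambda}\frac{|\mathcal Fw|^2}{\mathcal Fk}\le\frac{\|v\|_k^2}{c_1}\big(\|w\|^2+R^2F^{-2\nu}\Lambda^{2\nu-2s}\big).$$
Since $F^{-2\nu}\Lambda^{2\nu-2s}=\Lambda^{-s-t}$, the last bracket is at most $2\|w\|^2$. ∎

### B.3 Proofs for Theorem 4

#### Upper bounds

Both algorithms have level $\alpha$ by Proposition 2. For Algorithm 2, we apply it conditionally on the observations used in step 1.

By Plancherel's theorem, $\|k_N^\star\|^2$ is at most a constant times $F^d$, $F^d\log N$ or $F^{4s}\Lambda^{d-4s}$, according as $s>d/4$, $s=d/4$ or $s<d/4$. Substituting $F$ and $\Lambda$ gives, in each case,
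$$1+\|k_N^\star\|\le CN\rho(N)^2.\tag{5}$$
Let $w$ be a gap as in Definition 1. Proposition 3 with $\nu=s$ gives
$$\|w\|^2\ge6R^2\rho(N)^2\quad\Longrightarrow\quad\|v\|^2_{k_N^\star}\ge\|w\|^2/8\ \text{ for all }v\in\mathcal D.\tag{6}$$
By (5), (6) and Proposition 2, Algorithm 1 has the required power once $\|w\|\ge C\rho(n_*)$. This proves all the upper bounds except those for specification and inclusion with $m>n$.

For these, consider Algorithm 2. Write $\rho_0=\rho_0(n)$ and $\rho=\rho(N)$. Let $\mathsf K$ be the operator of $k_N^\star$, and put $\zeta_b=\hat\mu_b-\mathsf Kq_b$.

By (5), $\mathbb E\|\zeta_b\|^2\le2\|k_N^\star\|^2/m\le Cn\rho^4$. Also, $\langle v,\zeta_b\rangle$ is the centred empirical mean of $\mathsf Kv$, so (3) applies with $\lceil m/2\rceil$ observations. Hence, with probability at least $1-\beta/2$,
$$\|\zeta_b\|\le C\sqrt n\,\rho^2,\qquad|\langle v,\zeta_b\rangle|\le Cm^{-1/2}\|v\|_{k_N^\star}\qquad\text{for all }b\text{ and all }v\in\mathcal D.\tag{7}$$
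Fix a realisation of step 1 satisfying (7), and suppose that $\|w\|\ge C_2(\rho_0+\rho)$ with $C_2\ge\sqrt6R$.

The kernel in step 3 is admissible and has $\tau\le C$. Indeed, the convolution kernel of $\Pi_0$ has norm $CF_0^{d/2}$, and $\Pi$ has rank at most $r$. Proposition 2 therefore gives conditional power at least $1-\beta/2$, unless some $v\in\mathcal D$ satisfies
$$\|\Pi_0v\|^2\le CF_0^{d/2}/n=C\rho_0^2,\qquad\|\Pi v\|^2\le C/n.$$

We rule out such a $v$. Put $x=\|v\|_{k_N^\star}$, so that $\|w\|\le\sqrt8x$ by (6). Since $\mathsf K$ commutes with $\Pi_0$, and $\|(I-\Pi_0)w\|\le RF_0^{-s}=R\rho_0$,
$$\langle v,\mathsf Kw\rangle=\langle\Pi_0v,\mathsf Kw\rangle+\langle\mathsf Kv,(I-\Pi_0)w\rangle\le C\rho_0x.$$

The target cancels in $v-w$, so $v-w=\sum_b\gamma_bq_b$ with $\sum_b|\gamma_b|\le2$. With $\zeta=\sum_b\gamma_b\zeta_b$, the function $\mathsf K(v-w)+\zeta=\sum_b\gamma_b\hat\mu_b$ lies in the range of $\Pi$. By (7) and $n^{-1/2}\le\rho_0$,
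$$\begin{aligned}\langle v,\mathsf K(v-w)\rangle&=\langle\Pi v,\mathsf K(v-w)+\zeta\rangle-\langle v,\zeta\rangle\\&\le Cn^{-1/2}\big(x+\|w\|+\sqrt n\rho^2\big)+Cm^{-1/2}x\le C(\rho_0x+\rho^2).\end{aligned}$$

Adding the two estimates gives $x^2\le C(\rho_0x+\rho^2)$. Thus $\|w\|\le C(\rho_0+\rho)$ with $C$ independent of $C_2$, a contradiction for large $C_2$. ∎

#### The hard family

Let $f$ be the uniform density on a cube containing $[0,3]^d$, large enough that its value $c_0$ is at most $M/2$. Fix $u\in C_c^\infty((2,3)^d)$ with $\int u=0$ and $\|u\|=1$.

Take a compactly supported orthonormal wavelet of regularity greater than $s$, and also greater than $\nu$ when proving Theorem 5. Let $I_j$ index its translates $\psi_\iota$ at level $j$ that are supported in $[0,1]^d$. We use the following standard facts for large $j$ (Meyer, 1992):

- The $\psi_\iota$ are orthonormal and have integral zero.
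- $|I_j|\asymp2^{jd}$ and $\sum_{\iota\in I_j}|\psi_\iota|\le C2^{jd/2}$.
- $\|\sum_\iota\theta_\iota\psi_\iota\|_{H^\gamma}^2\asymp\sum_j4^{j\gamma}\sum_{\iota\in I_j}\theta_\iota^2$ whenever $|\gamma|$ is below the regularity.

For independent uniform signs $\xi_\iota$, put $g_j=|I_j|^{-1/2}\sum_{\iota\in I_j}\xi_\iota\psi_\iota$. These functions are orthonormal, uniformly bounded, and orthogonal to $u$. Given finitely many coefficients $0\le b_j\le a_j/2$, define
$$e^2=\tfrac12\sum_ja_jb_j,\qquad v=\sum_ja_jg_j,\qquad w=eu+\sum_jb_jg_j.$$
For every choice of signs,
$$e^2\le\|w\|^2\le2e^2=\langle v,w\rangle.\tag{8}$$
By (1), $w$ is the gap of $f-\operatorname{conv}\{f-w,f-v\}$.

For small $\delta>0$ and large $N$, choose the coefficients as follows. In case (iii), $D\asymp\log N$ is the number of levels used.

| Case | Levels | $a_j$ | $b_j$ |
|---|---|---|---|
| (i) $s>d/4$ | one, with $2^j\asymp N^{2/(4s+d)}$ | $\delta2^{-js}$ | $\frac\delta22^{-js}$ |
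| (ii) $s<d/4$ | one, with $2^j\asymp N^{2/(4t+d)}$ | $\delta2^{-jt}$ | $\frac\delta22^{-js}$ |
| (iii) $s=d/4$ | all with $N^{1/d}\le2^j\le N^{2/(4t+d)}$ | $\delta D^{-1/4}N^{-1/2}2^{js}$ | $\frac\delta2D^{-1/2}2^{-js}$ |

In (iii), the lower limit on $j$ ensures $b_j\le a_j/2$. The upper limit ensures that the geometric sequence $2^{jt}a_j$ stays below $\delta$. In all three cases,
$$\sum_ja_j+\|v\|_{H^t}+\|w\|_{H^s}\le C\delta,\qquad\sum_j\frac{a_j^4}{|I_j|}\le\frac{C\delta^4}{N^2},\qquad e\asymp\delta\rho(N).\tag{9}$$
In particular, all perturbations below have supremum norm at most $C\delta$, which we take to be less than $c_0/2$.

The next lemma combines the chain rule with Assouad's comparison of neighbouring sign vectors. It allows overlapping wavelets, as case (iii) requires.

**Lemma 7.** *Put $\theta_\iota=a_j|I_j|^{-1/2}$ for $\iota\in I_j$. Under $\mathbb P_1$, draw the signs and then $n_2$ independent observations, the $i$-th with density*
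$$\bar f_i+\sum_\iota\theta_{i\iota}\xi_\iota\psi_\iota .$$
*Here $|\theta_{i\iota}|\le\theta_\iota$, and $\bar f_i$ is a fixed density equal to $c_0$ on $[0,1]^d$. Define $\mathbb P_0$ in the same way, except that the last $n_1$ observations have densities $\bar f_i$. The laws of the observations satisfy*
$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{2n_1n_2}{c_0^2}\sum_j\frac{a_j^4}{|I_j|}.$$

*Proof.* Only the last $n_1$ observations contribute to the chain rule. For such an observation $i$, let $\pi_\iota$ be the conditional mean of $\xi_\iota$ under $\mathbb P_1$, given the earlier observations. The predictive densities are $\bar f_i+\sum_\iota\theta_{i\iota}\pi_\iota\psi_\iota$ and $\bar f_i$. By orthonormality and $\operatorname{KL}\le\chi^2$, the contribution is at most $c_0^{-1}\sum_\iota\theta_\iota^2\,\mathbb E\pi_\iota^2$.

Revealing all observations and all other signs can only increase $\mathbb E\pi_\iota^2$. Let $\Phi_\pm$ be the joint densities of the observations given those signs and $\xi_\iota=\pm1$. Then
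$$\mathbb E\pi_\iota^2\le\mathbb E\int\frac{(\Phi_+-\Phi_-)^2}{2(\Phi_++\Phi_-)}\le\mathbb E\int\big(\sqrt{\Phi_+}-\sqrt{\Phi_-}\big)^2\le\frac{2n_2\theta_\iota^2}{c_0}.$$
The last step uses subadditivity of squared Hellinger distance and the lower bound $c_0/2$ on the densities in the unit cube. Summing over $i$ and $\iota$ completes the proof. ∎

#### Lower bounds

Equality and plausibility are symmetric in $X$ and $Y$, so for them we may assume $m\le n$. We use the following configurations, written as (sources of $\mathcal C_X$; sources of $\mathcal C_Y$). Each list is extended to length $\ell$ or $r$ by repeating its last entry.

| Hypotheses | $N$ | Alternative | Null |
|---|---|---|---|
| $\in,\subseteq,\cap$ with $m\le n$ | $m$ | $(f;\ f-w,f-v)$ | $(f;\ f-eu,f)$ |
| $=$ with $m\le n$ | $m$ | $(f-eu,f;\ f-w,f-v)$ | $(f-eu,f;\ f-eu,f)$ |
| $\in,\subseteq$ with $m\ge n$ | $\sqrt{nm}$ | $(f;\ f-w,f-v)$ | $(f-v;\ f-w,f-v)$ |

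By (8) and (9), for small $\delta$ all these configurations satisfy Assumption 1, and the alternatives lie in $\mathcal A_\bullet(e)$.

In the first two rows, the $X$ samples have the same fixed law under both hypotheses and can be ignored. Lemma 7 then applies with $n_1=n_2=rm$. In the third row, list the $X$ samples last and apply it with $n_1=\ell n$ and $n_2=\ell n+rm$.

In each row $n_1n_2\le CN^2$. By (9) and Pinsker's inequality, the two laws, averaged over the signs, are within $C\delta^2$ in total variation. Any level-$\alpha$ test therefore has average power at most $\alpha+C\delta^2$, which is less than $1-\beta$ for a small constant $\delta$. Hence $\epsilon^*_\bullet\ge e\asymp\rho(N)$.

It remains to obtain the term $\rho_0(n_*)$ for specification and inclusion. For $m\le n$, it is dominated by $\rho(m)$. For $m\ge n$, use the coefficients of case (i) with $N=n$, whatever the value of $s$, and compare $(f-v;f)$ with $(f;f)$. The gap $-v$ has $\|v\|_{H^s}\le C\delta$ and $\|v\|\asymp\delta\rho_0(n)$. Lemma 7 with $n_1=n_2=\ell n$ concludes the argument as before. ∎

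### B.4 Proofs for Theorem 5

In this section, write $n=n_t$ and $k=k_\sigma$, so that $\|k\|=\sigma^{-d/2}\|K\|$. With $h_{ij}$ as in (4) and independent uniform signs $\chi_{bi}$, the wild bootstrap test computes
$$T_0=\sum_{i\ne j}h_{ij},\qquad T_b=\sum_{i\ne j}\chi_{bi}\chi_{bj}h_{ij}\quad(1\le b\le B).$$
It rejects if $(1+\#\{b\ge1:T_b\ge T_0\})/(B+1)<\alpha$. When the two samples have the same law, it has level $\alpha$ by exchangeability.

**Lemma 8.** *Let $\sigma\le1$, $n^2\sigma^d\to\infty$ and $\delta\to0$. Uniformly over densities $f-z$ with*
$$|z|\le\delta f,\qquad n\|z\|_k^2\le\delta\sigma^{-d/2},$$
*the test applied to samples from $f$ and $f-z$ rejects with probability at most $\alpha+o(1)$.*

*Proof.* We couple the test to a copy run under the null and show that the two decisions agree.

**Coupling.** Couple each $Y_i\sim f-z$ maximally with $Y_i'\sim f$. Use primes for quantities computed from the pairs $Z_i=(X_i,Y_i')$. On $\{Y_i\ne Y_i'\}$, both variables have subdensities at most $\delta f$. Consequently $\mathbb E(h_{12}-h'_{12})^2\le C\delta\sigma^{-d}$.

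The mean of $h_{12}-h_{12}'$ is $\|z\|_k^2$. Its conditional mean given the variables with index 1 is $\mathsf Kz(X_1)-\mathsf Kz(Y_1)$, which has second moment at most $C\|z\|_k^2$. The variance formula for U-statistics gives
$$\mathbb E(T_0-T_0')^2\le n^4\|z\|_k^4+Cn^3\|z\|_k^2+Cn^2\delta\sigma^{-d}\le C\delta n^2\sigma^{-d}.$$
For $b\ge1$, orthogonality of the signs gives the same bound for $\mathbb E(T_b-T_b')^2$. Since $B$ is fixed, the decisions agree with probability tending to one, provided that for each $b\ge1$
$$\mathbb P\big(|T_0'-T_b'|\le\delta^{1/4}n\sigma^{-d/2}\big)\to0.\tag{10}$$

**Scale of the null statistic.** We claim that $\mathbb E(h'_{12})^2\asymp\sigma^{-d}$ for $\sigma\in(0,1]$. This moment equals $4\mathbb E\bar k(X_1,X_2)^2$, where $\bar k$ is the kernel centred under $f$. As $\sigma\to0$, we have $\sigma^d\,\mathbb Ek(X_1-X_2)^2\to\|K\|^2\|f\|^2$, while the centring terms have bounded second moments.

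The moment is also continuous in $\sigma$, so it suffices to check that it never vanishes. If it did, then $k(x-y)=g(x)+g(y)$ on a cube for some $g$. Taking $x=y$ shows that $g$ is constant, so $K$ is constant near zero. This contradicts
$$K(0)-K(x)=\int\mathcal FK(\omega)\big(1-\cos2\pi\omega^\top x\big)d\omega>0\qquad(x\ne0).$$

Let $H(Z_1,Z_2)$ be $h_{12}'$ scaled to have second moment one. It has mean zero in each argument, and
$$\sup_y\mathbb EH(y,Z_1)^2\le C,\qquad\mathbb EH^4\le\|H\|_\infty^2\le C\sigma^{-d}.$$

**Anti-concentration.** Condition on $A=\{i:\chi_{bi}=-1\}$. With probability tending to one, both $A$ and $A^c$ have at least $n/3$ elements. We have $T_0'-T_b'=4\sum_{i\in A,\,j\notin A}h'_{ij}$. Up to a factor of order $n\sigma^{-d/2}$, this equals
$$U=|A|^{-1/2}\sum_{i\in A}G(Z_i),\qquad\text{where } G=|A^c|^{-1/2}\sum_{j\notin A}H(\cdot,Z_j).$$

View $G$ as a random element of $L^2(f\otimes f)$. Let $V$ be its squared norm and $\lambda$ the largest eigenvalue of its covariance operator, which has trace one. Expanding the square gives $\mathbb EV=1$ and $\operatorname{Var}V\le2\lambda+C/n$. Fix $\gamma\in(0,1/2)$.

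- If $\lambda\le\gamma^{1/3}$, Chebyshev's inequality gives $\mathbb P(V\le\gamma)\le8\gamma^{1/3}+C/n$.
- If $\lambda>\gamma^{1/3}$, project $G$ onto a leading eigenvector. The summands are bounded, so the Berry–Esseen theorem gives $\mathbb P(V\le\gamma)\le\sqrt{\gamma/\lambda}+C/\sqrt{n\lambda}$.

In both cases, $\mathbb P(V\le\gamma)\le8\gamma^{1/3}+o(1)$.

Next, $Q=\int G^4\,d(f\otimes f)$ satisfies $\mathbb EQ\le C(1+\sigma^{-d}/n)=o(n)$. Apply Berry–Esseen conditionally on $G$, bounding the third absolute moment by $\sqrt{VQ}$. On $\{V>\gamma\}$, this gives
$$\mathbb P(|U|\le x\mid G)\le x/\sqrt\gamma+C\gamma^{-1}\sqrt{Q/n}.$$
Take $x=C\delta^{1/4}$, let $n\to\infty$, and then let $\gamma\to0$. This proves (10). ∎

**Proof of (a).** Put
$$\varrho=n^{-1/\kappa(\nu)},\qquad\Lambda=\varrho^{-2/(s+t)},\qquad F=\Lambda^{1-(s-t)/(2\nu)}.$$
The definition of $\kappa$ gives $n\varrho^2=F^{d/2}$.

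Choose $\delta\to0$ with $\epsilon=o(\delta\varrho)$. Construct $v$ and $w$ as in Appendix B.3, with any fixed signs and one level $2^j\asymp\Lambda$, using $a_j=\delta2^{-jt}$ and $b_j=\frac\delta22^{-js}$. Then $\|w\|\asymp\delta\varrho$. Also, $\|v\|_{H^t}$, $\|w\|_{H^s}$, $\|v\|_\infty$ and $\|w\|_\infty$ are all $O(\delta)$.

Every bandwidth misses one of $v$ and $w$. If $\sigma\le1/F$, then
$$n\|w\|_k^2\le n\|w\|^2\le C\delta^2F^{d/2}\le C\delta^2\sigma^{-d/2}.$$
If $1/F<\sigma\le1$, then
$$n\|v\|_k^2\le Cn\sigma^{-2\nu}\|v\|_{H^{-\nu}}^2\le C\delta^2(\sigma F)^{-2\nu}F^{d/2}\le C\delta^2\sigma^{-d/2}.$$

Set $z=2w$ in the first case and $z=v$ in the second. Take
$$p_1=f,\qquad q_1=f-w,\qquad q_2=f-(2z-w).$$
By (8), $\langle2z-w,w\rangle\ge\|w\|^2$. So the gap is $w$, and the configuration eventually lies in $\mathcal A_\in(\epsilon)$. The uniform weights $\bar{\mathbf c}=(1,-\frac12,-\frac12)$ give $v_{\bar{\mathbf c}}=z$.

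On the estimation sample, the plug-in objective is
$$L_{n_e}(\mathbf c)=\frac{n_e-1}{n_e}\hat L(\mathbf c)+\frac{k(0)}{n_e}\sum_ac_a^2+\frac1{n_e^2}\sum_i\sum_{a\ne b}c_ac_b\,k(Z_i^{(a)}-Z_i^{(b)}).$$
The second term is minimised at $\bar{\mathbf c}$. The third is $O_{\mathbb P}(\sigma^{-d/2}/n_e)$ uniformly in $\mathbf c$, because $\tau\le C\sigma^{-d/2}$. By Lemma 6, the minimiser $\hat{\mathbf c}$ therefore satisfies
$$L(\hat{\mathbf c})\le3L(\bar{\mathbf c})+O_{\mathbb P}(\sigma^{-d/2}/n_e).$$
It follows that $n\sigma^{d/2}L(\hat{\mathbf c})\le C\delta^2+O_{\mathbb P}(n/n_e)$, which tends to zero in probability. Moreover, $|v_{\hat{\mathbf c}}|\le C\delta f$.

Given the estimation sample, the testing samples are i.i.d. from $f$ and $f-v_{\hat{\mathbf c}}$. Lemma 8, applied with a sufficiently slowly vanishing sequence in place of $\delta$, bounds the power by $\alpha+o(1)$.

If the weights minimise $\hat L$ or $L$, use $(f;\ f-w,f-v)$, which does not depend on $\sigma$. Lemma 6 gives $L(\hat{\mathbf c})\le3\min\{\|w\|_k^2,\|v\|_k^2\}+4W$, and the same conclusion follows. ∎

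**Proof of (b).** Define $\varrho$, $\Lambda$ and $F$ as in (a), and take $\sigma=1/F$. For the Gaussian kernel, use $\nu=\infty$, so that $F=\Lambda$. Then $n^2\sigma^d=\varrho^{-4}\to\infty$ and $1+\tau\le Cn\varrho^2$.

Proposition 3 applies in both cases. For the Gaussian kernel, this is because $\mathcal Fk$ is bounded below by a constant on $|\omega|\le\Lambda$. Hence, if $\|w\|\ge C_3\varrho$ with $C_3\ge\sqrt6R$, every choice of weights has $L\ge c_1C_3^2\varrho^2/8$.

Condition on the fitted weights. Lemma 6, with one source on each side, gives $T_0\ge n(n-1)(L/2-W)$ with $\mathbb EW\le C\varrho^2$. For $b\ge1$, we have $\mathbb ET_b^2\le32n^2\tau^2\le Cn^4\varrho^4$. For large $C_3$, Markov's inequality shows that $T_0>\max_{b\ge1}T_b$ with probability at least $1-\beta$. On this event the $p$-value is $1/(B+1)<\alpha$. ∎
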